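# Conditional Sampling with Arithmetic Circuits: The Price of Ignoring the Domain Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gouleakis, Tzamos and Zampetakis designed sublinear algorithms that access $n$ points of $[\Delta]^d$ by describing a set with a Boolean circuit and receiving a random input point from it. They asked whether arithmetic circuits would remove the dependence of the running time on the domain size. We answer this question for circuits with real constants, the four arithmetic operations and sign tests.

For two of their primitives the answer is no. When $\Delta\ge n^{10}$, counting distinct values and $\ell_0$ sampling take time $\Omega(\min\{\log\Delta,\sqrt n\})$, already in the plane. This is tight up to a factor $\log\log n$.

For support estimation, weighted sampling and 2-means clustering, the dependence can be removed, and we determine the price. At fixed accuracy, algorithms whose time is independent of $\Delta$ need $\Theta((\log n/\log\log n)^2)$ queries. Constant-factor $k$-means and approximating the weight of the minimum spanning tree take time polynomial in $k$, $d$ and $\log n$ on arbitrary real inputs.

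## 1 Introduction

Suppose that a table has $n$ rows of numbers and that we want to know how many different values occur in one column. We may send a formula and receive a random row that satisfies it. The natural plan is to hash the column and ask for rows with a rare hash value. Few queries are needed, but each formula grows with the number of digits in an entry. If arithmetic on whole numbers costs one step, it is tempting to expect that the digits no longer matter.

This is the concrete question left open by Gouleakis, Tzamos and Zampetakis [GTZ17]. In their model a query is a Boolean circuit and costs its size. They implement several primitives, $k$-means clustering and minimum spanning tree estimation in time polylogarithmic in $n$ and in the domain size. They then ask whether arithmetic circuits can avoid the second dependence. We show that the answer differs from task to task.

### 1.1 Previous Work on Conditional Sampling

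#### 1.1.1 Unrestricted queries

Conditional sampling was introduced in [CFGM13, CRS15], and support estimation was studied in [ACK15]. On a domain of size $N$, it takes $O(\log\log N+\varepsilon^{-2})$ queries [FJO+16], which is nearly optimal [CKM22]. Estimating the mass of a typical element also has doubly logarithmic complexity [AFL25]. These bounds do not charge for describing the sets.

With small Boolean circuits, [GTZ17] use $\tilde O(\log\log n/\varepsilon^2)$ queries for support size and distinct values, and $\tilde O(k^2\log n)$ queries for $k$-means.

#### 1.1.2 Restricted queries

Uniformity testing with interval queries needs $\Omega(\log N/\log\log N)$ samples [CRS15]. The result closest to our counting bound is due to Adar [Ada25], who shows that estimating an element's mass takes $\Theta(\log^2N/\varepsilon^2)$ prefix queries. A $\sqrt n$ bound for sampling an occupied grid cell arises with orthogonal range counting queries [DMO+25].

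Each of these models has a fixed, simple family of queries. An arithmetic circuit can describe exponentially many intervals, and a large enough one can hash. A bound on running time must therefore handle algorithms that adaptively mix queries of all strengths.

### 1.2 Our Contribution

Throughout, $n^{-1/100}\le\varepsilon\le1/3$, and
$$L=\log\Delta,\qquad \lambda=\frac{\log n}{\varepsilon},\qquad H=\frac{\log n}{\log\lambda}.$$
For fixed $\varepsilon$ we have $H=\Theta(\log n/\log\log n)$.

The table gives our bounds on running time, up to constant factors. It assumes constant dimension, and that the set and function defining the task have constant-size circuits, with values in $[\Delta]$. The lower bounds assume $\Delta\ge n^{10}$. They use dimension two in the first two rows and dimension one in the others.

| Task | Lower bound | Upper bound |
|---|---|---|
| Distinct values | $\min\{L/\varepsilon^2,\ \sqrt n/\varepsilon\}$ | $\min\{L/\varepsilon^2+L\log\log n,\ \sqrt n/\varepsilon\}$ |
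| $\ell_0$ sampling | $\min\{L,\sqrt n\}$ | $\min\{L\log\log n,\sqrt n\}$ |
| Support estimation | $\min\{L,H^2\}/\varepsilon^2$ | $\min\{L/\varepsilon^2+L\log\log n,\ H^2/\varepsilon^2\}$ |
| Sum of weights, weighted sampling (fixed accuracy) | $\min\{L,H^2\}$ | $H^2$ |
| $O(1)$-approximate 2-means | $\min\{L,H^2\}$ | $H^2$ |

Thus, for distinct values, a running time independent of $\Delta$ raises the number of queries from doubly logarithmic to polynomial. For counting and clustering it remains polylogarithmic, but the query bounds of [GTZ17] cannot be kept.

The last three lower bounds come from one random forest. A circuit of size $s$ can look only about $1+sH/L$ levels into its unexplored part. We show that looking $r$ levels ahead is worth $O(r^2)$ units of Fisher information, amortized over the run.

Sections 4 and 5 give algorithms independent of $\Delta$ for general $k$ and for the minimum spanning tree.

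## 2 Model and Preliminaries

**Notation.** Logarithms are binary, $[m]=\{1,\dots,m\}$, and $n$ is sufficiently large. We write $\tilde O(N)$ for $N\log^{O(1)}N$. Estimation and clustering algorithms must succeed with probability $2/3$. Unless stated otherwise, a sampler must be within total variation distance $1/10$ of its target, with failure counted as an outcome.

### 2.1 Conditional Sampling with Arithmetic Circuits

The input is a set $\mathcal X=\{x_1,\dots,x_n\}$ of distinct points of $[\Delta]^d$, with $n$ and $\Delta$ known. A query describes a set $S$ by a circuit. The oracle returns $(i,x_i)$ for a uniformly random $x_i\in S$, or $\bot$ if there is none.

The nodes of a circuit are coordinates, real constants, gates $+,-,\times,\div$ (with $z/0=0$), and tests $[z>0]$. A point is accepted if the output is positive. The size $|C|$ is the number of nodes, and a query takes time $|C|+d$. Algorithms have the same operations at unit cost, and can draw uniformly random integers. An algorithm is *domain-independent* if its time has a bound that does not depend on $\Delta$.

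Extracting the bits of a $b$-bit integer takes $O(b)$ gates. Hence every Boolean query can be simulated with $O(dL)$ additional gates. There is no floor gate, which would make hashing integers a constant-time operation.

Our lower bounds charge only for the sizes of the queries. They use one property of circuits, proved by the usual degree argument (compare [Ben83]). An integer $x$ is a *breakpoint* of $S$ if exactly one of $x,x+1$ lies in $S$.

**Lemma 1.** *A set described by a one-variable circuit of size $s$ has at most $8^s$ breakpoints.*

*Proof.* Fix the outcome of every test and, for every division, whether the divisor vanishes. There are at most $2^s$ such patterns. Under a pattern, each node computes a formal quotient of two polynomials of degree at most $2^{s-1}$. Let $Z$ collect the real roots of all the nonzero polynomials that arise, so $|Z|\le s4^s$.

On an interval that misses $Z$, these polynomials have constant signs. By induction over the nodes, all points of the interval have the same pattern and the same verdict. Hence $[x,x+1]$ meets $Z$ for every breakpoint $x$, and there are at most $2s4^s\le8^s$ breakpoints. ∎

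An *interval* of $\mathbb R^d$ refers to the lexicographic order and has a circuit of size $O(d)$. We can list $t$ points of $S\cap\mathcal X$, or all of them if there are fewer, with at most $2t+1$ queries: draw a point and recurse on the intervals on either side. Values of a function can be listed in the same way.

### 2.2 Probabilistic Tools

For a smooth family $P_t$ of distributions with a common finite support, the Fisher information is
$$I(t)=\mathbb E[(\partial_t\ln P_t)^2]=-\mathbb E[\partial_t^2\ln P_t].$$
Cauchy–Schwarz gives
$$d_{TV}(P_a,P_b)\le\frac12\int_a^b\sqrt{I(t)}\,dt.\tag{1}$$

We also use Harris's inequality [Har60]: an increasing and a decreasing function of independent bits have nonpositive covariance.

In lower bounds, we stop an algorithm before it exceeds its budget, whatever answers it receives. We may fix its coins, by convexity of total variation distance. In upper bounds, expected costs become worst-case costs by stopping at a large constant multiple of the expectation.

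## 3 Basic Primitives

Each primitive receives a circuit $C$ for a set $S$ and possibly a circuit $C_f$ for a function $f$. Put $\sigma=|C|+|C_f|+d$.

### 3.1 Distinct Values and $\ell_0$ Sampling

Let $f$ take values in $[M]$. The distinct values problem asks for $D=|f(S\cap\mathcal X)|$ within a factor $1\pm\varepsilon$. An $\ell_0$ sampler returns a point of $S\cap\mathcal X$ whose value is uniform among these $D$ values.

#### 3.1.1 Two algorithms

The first algorithm is standard hashing [AMS99, BJK+02]. The multiply-add-shift family is pairwise independent [Die96] and takes $O(\log M)$ gates. Using a threshold on the hash, keep each value with probability $2^{-i}$. Binary search finds the least $i$ at which nothing survives, with $O(\log\log n)$ queries. By the Markov and Chebyshev inequalities, $2^i=\Theta(D)$ with probability $0.99$.

Now take a fresh hash with rate $\rho=\min\{1,\Theta(\varepsilon^{-2}2^{-i})\}$ and list the surviving values. Their number divided by $\rho$ estimates $D$. A uniformly chosen survivor equals any given value with probability at least $\rho/(1+\rho(D-1))$, by Jensen's inequality. So this also gives an $\ell_0$ sample.

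The second algorithm tries to list all values, and gives up after $\sqrt n/\varepsilon$ of them. Call a point a *leader* if it is the first point of $S\cap\mathcal X$ with its value. There are $D$ leaders, and one query tests whether a point is one. If $D\ge\sqrt n/\varepsilon$, then $O(\sqrt n/\varepsilon)$ uniform samples from $\mathcal X$ estimate $D/n$. The first leader drawn is an $\ell_0$ sample.

**Lemma 2.** *Distinct values can be estimated in time*
$$O\big(\min\{(\sigma+\log M)(\log\log n+\varepsilon^{-2}),\ \sigma\sqrt n/\varepsilon\}\big).$$
*The same bound with constant $\varepsilon$ holds for $\ell_0$ sampling.*

#### 3.1.2 The lower bound

As in sampling lower bounds such as [CCMN00], we hide rare values among frequent ones. Let $d=2$ and $f(x,y)=x$, and set
$$g=\lfloor\varepsilon\sqrt n/100\rfloor,\qquad m=\lfloor n/g\rfloor,\qquad B=\lfloor\Delta/n^2\rfloor.$$
There are $m$ independent *items*. Each owns $B$ *slots*, which are intervals of length $4g^2$ on the $x$-axis. All slots are disjoint and lie below $\Delta/2$.

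An item picks one of its slots uniformly, say the one starting at $a$, and then takes one of two shapes:

- with probability $1-b$, the *column* $\{(a,y):y\in[g]\}$;
- with probability $b$, the *diagonal* $\{(a+3gy,y):y\in[g]\}$.

The slot and shape form the item's *state*. The point of item $j$ in row $y$ has index $(j-1)g+y$. The remaining $n-mg$ points are fixed on the line $x=\Delta$, which $C$ excludes.

We let $b$ range from $b_0=1/g$ to $b_1=(1+10\varepsilon)/g$. If there are $N$ diagonals, then $D=m+(g-1)N$. By Chebyshev's inequality, $N=(1\pm\varepsilon/5)mb$ with probability $0.99$. The resulting ranges of $D$ for $b_0$ and $b_1$ are separated by a factor $1+4\varepsilon>(1+\varepsilon)/(1-\varepsilon)$. An estimator therefore distinguishes $b_0$ from $b_1$ with constant advantage.

Consider an algorithm with at most $q\le n$ queries, of which at most $q^*$ are *large*, meaning of size greater than $L/5$. Implement each query by ordering the indices at random and returning the first point in the set. Fix these orders and the algorithm's coins. An item is *seen* once one of its points is returned. The *record* consists of the answers and the states of all seen items.

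**Removing one item.** Run the algorithm with item $j$ removed. Call a state of $j$ *exposed* if, at some query of this run, one of its points would have been returned had it been present. The true run agrees with this run until the first such query. Thus $j$ is seen exactly when its state is exposed.

Let $u_j$ and $v_j$ be the fractions of slots whose column and diagonal, respectively, are exposed. They do not depend on the state of $j$. At most $q$ columns are seen, so
$$\sum_j\mathbb E u_j\le q/(1-b)\le2q.$$

A query *cuts* a slot if, in some row, it contains exactly one of the column's point and the diagonal's point. By Lemma 1, a small query cuts at most $g\Delta^{3/5}$ slots. If it exposes a diagonal without cutting its slot, it also exposes the column there.

At most $q^*$ diagonals are first seen at large queries. The expected number of seen diagonals therefore satisfies
$$b\sum_j\mathbb E v_j\le q^*+b\sum_j\Big(\mathbb E u_j+\frac{qg\Delta^{3/5}}B\Big)\le q^*+2b(q+1).\tag{2}$$
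The last step uses $qmg\le n^2$ and $\Delta\ge n^{10}$.

**Fisher information.** The probability of a record is a product over items. A seen column contributes $(1-b)/B$, and a seen diagonal contributes $b/B$. For an unseen item, $u_j$ and $v_j$ are determined by the record, and the factor is
$$z_j=(1-b)(1-u_j)+b(1-v_j).$$
All factors are affine in $b$. Differentiating the logarithm twice and averaging the $j$-th term over the state of item $j$ gives
$$I(b)=\sum_j\mathbb E\Big[\frac{u_j}{1-b}+\frac{v_j}{b}+\frac{(u_j-v_j)^2}{z_j}\Big],$$
where the last term is zero if $z_j=0$.

If $u_j\ge v_j$, then $(u_j-v_j)^2\le u_j(1-v_j)\le u_jz_j/b$. Otherwise $(u_j-v_j)^2\le v_jz_j/(1-b)$. Consequently
$$b^2I(b)\le2b\sum_j\mathbb E[u_j+v_j]=O(q/g+q^*).$$
By (1), the records for $b_0$ and $b_1$ are at distance $O(\varepsilon\sqrt{q/g+q^*})$. An estimator thus needs $q^*=\Omega(\varepsilon^{-2})$ or $q=\Omega(g/\varepsilon^2)$.

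For $\ell_0$ sampling, take $\varepsilon=1/3$ and $b=1/g$. With probability $0.99$, the diagonals carry at least $45\%$ of the values. A sampler therefore outputs a point of a diagonal with probability at least $1/3$. Append one small query for the output point. If $q^*=0$, then (2) forces $q=\Omega(g)$.

We have proved the following.

**Theorem 1.** *Let $d=2$, $\Delta\ge n^{10}$ and $f(x,y)=x$.*

1. *Estimating distinct values requires $\Omega(\varepsilon^{-2})$ queries of size greater than $L/5$, or $\Omega(\sqrt n/\varepsilon)$ queries in total.*
2. *$\ell_0$ sampling requires a query of size greater than $L/5$, or $\Omega(\sqrt n)$ queries in total.*

**Remark 1.** One disc of radius $g$ covers a column, while a diagonal needs $g$ such discs, and no disc meets two items. So the first bound also holds for estimating the number of discs of a given radius needed to cover the input.

### 3.2 Support Estimation

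Here the goal is $|S\cap\mathcal X|$ within a factor $1\pm\varepsilon$. Lemma 2, applied to an injective $f$, gives time $O((|C|+dL)(\log\log n+\varepsilon^{-2}))$.

#### 3.2.1 A domain-independent algorithm

We multiply ratios along a chain of sets, as in [JVV86], and compare two sets by sampling from their union, as in [CRS15]. Repeated halving would cost $\log^2n/\varepsilon^2$ queries. We do better by measuring a large ratio at the cost of a constant one.

Let $K=\lceil\lambda^{1/8}\rceil+3$ and $Y_0=S\cap\mathcal X$. If listing shows that $|Y_i|\le K^2$, the chain ends. Otherwise, draw $O(K^2\log\lambda)$ samples from $Y_i$ and cut it into $K$ intervals at the empirical quantiles. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability $1-\lambda^{-2}$ every part holds between $1/(2K)$ and $2/K$ of $Y_i$. Let $Y_{i+1}$ be the first part.

The chain ends at a set $Y_R$ of known size, with $R=O(H)$. A stage takes $O(K^2\log^2\lambda)=O(H/\varepsilon^2)$ queries and comparisons.

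A *trial* at stage $i$ picks one of the $K$ parts uniformly. If it is $Y_{i+1}$, the trial returns $G=1$. Otherwise it samples from the union of the chosen part and $Y_{i+1}$ until it hits $Y_{i+1}$, and returns the number $G$ of earlier samples. This number is geometric, and its mean is the ratio of the two sizes, which is at most 4. Hence
$$\mathbb E G=\frac{|Y_i|}{K|Y_{i+1}|}\in[1/2,2],\qquad \mathbb E G^2\le36.$$

Average $N$ trials per stage, where $N$ is a large multiple of $H/\varepsilon^2$. Given the chain, the averages divided by their means are independent, with mean 1 and variance $O(1/N)$. Their products, taken from the end of the chain, form a martingale of variance at most $(1+O(1/N))^R-1\le\varepsilon^2/100$. By Kolmogorov's maximal inequality, all the sizes $|Y_i|$ are estimated within $1\pm\varepsilon$ with probability $0.99$.

**Lemma 3.** *Support estimation takes $O(H^2/\varepsilon^2)$ queries and time $O((|C|+d)H^2/\varepsilon^2)$, for arbitrary real inputs.*

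#### 3.2.2 Probing a random forest

The lower bound rests on the following game. The edges of a finite rooted forest are open independently, with probabilities $p_e$. A *prober* keeps an ancestor-closed set $F$ of nodes, initially the roots.

A *probe* at $u\notin F$ asks whether all edges on the path from $F$ to $u$ are open. Its *length* is the number of these edges. If the probe succeeds, the path joins $F$. A failed probe of length one may also add its node to $F$. The number of failed probes is not limited.

**Lemma 4.** *Suppose that in every run the squared lengths of the successful probes sum to at most $W$. Multiply the probabilities of some marked edges by $e^{\theta}$, where all probabilities lie in $(0,1/2]$ before and after. Then the distribution of the prober's record changes by at most $|\theta|\sqrt{W/2}$ in total variation.*

For probes of length one, this is a variant of the O'Donnell–Servedio inequality [OS07]. The proof ends with the edge flip behind Russo's formula [Rus81].

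*Proof.* Fix the prober's coins and multiply the marked probabilities by $e^t$. By (1), it suffices to show $I(t)\le2W$.

Fix a record, with final set $F$. It determines the states of the edges inside $F$. A failed probe through a closed edge of $F$ says nothing more. Every other failed probe says that a certain path leaving $F$ is not entirely open.

Group these paths by their first edge, and treat each closed edge of $F$ as a group with a single one-edge path. Different groups share no edge. The record therefore has probability
$$\prod_{e\text{ open in }F}p_e\ \prod_{\text{groups}}(1-y),$$
where $y\le1/2$ is the probability that some path of the group is open. The logarithm of the first product is affine in $t$.

Consider one group. Let $r(e)$ be the position of $e$ on its paths, and write $\partial_e=\partial/\partial p_e$. With sums over the marked edges of the group, put
$$\Sigma=\sum_e(2r(e)-1)\,p_e\partial_ey.$$
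Since $y$ is multilinear, its derivatives in $t$ are
$$y'=\sum_ep_e\partial_ey,\qquad y''=y'+\sum_{e\ne f}p_ep_f\,\partial_e\partial_fy.$$
If no path contains both $e$ and $f$, then opening one can only reduce the effect of the other, so $\partial_e\partial_fy\le0$. If $f$ lies above $e$, then $e$ matters only when $f$ is open, so $p_f\partial_f\partial_ey=\partial_ey$. It follows that $y''\le\Sigma$.

Next let $y_k=\sum_{r(e)=k}p_e\partial_ey$. This is the expected number of marked edges at position $k$ that are open and pivotal. Such an edge lies on every open path of the group, so $y_k\le y$. Hence
$$(y')^2=\sum_ky_k\Big(y_k+2\sum_{i<k}y_i\Big)\le y\Sigma.$$
Together these bounds give
$$-\partial_t^2\ln(1-y)=\frac{y''}{1-y}+\frac{(y')^2}{(1-y)^2}\le\frac{2\Sigma}{1-y}.$$

Call $e$ *critical* if it is closed and opening it would open a path of its group. Given the record, this has probability $(1-p_e)\partial_ey/(1-y)$. Thus
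$$I(t)\le2\sum_e\frac{p_e}{1-p_e}\,\mathbb E\big[(2r(e)-1)\mathbf 1_{e\text{ critical}}\big].$$

Opening a critical edge $e$ multiplies the probability of the configuration by $p_e/(1-p_e)$ and changes the run. The first probe whose answer changes contains $e$ and now succeeds. The position of $e$ in that probe is at least $r(e)$, because the known set at that time is contained in $F$.

A successful probe of length $r$ is therefore charged at most $\sum_{k\le r}(2k-1)=r^2$. So $I(t)\le2W$. ∎

#### 3.2.3 The hard inputs

Let $\Delta\ge n^{10}$ and $\kappa=a\varepsilon$, where $a\ge3$ is a constant. Define
$$h=\lfloor H/40\rfloor,\qquad \beta^{2h}=(1+\lambda^{-3})n,\qquad B=\lfloor\Delta^{1/(4h)}\rfloor,\qquad \theta=\kappa/h.$$
Then $h\ge H/80$, $\beta\ge\lambda^{20}$ and $\theta=o(1)$. Also let $\mu=e^{\kappa/2}\beta^h=\Theta(\sqrt n)$ and $z=\lfloor\Delta/\sqrt\mu\rfloor$.

The forest consists of three complete $B$-ary trees, whose leaves are all at level $2h$. The leaves of each tree are, from left to right, consecutive integers.

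- The *bulk* has its root at level 0 and its first leaf at 1.
- The *target* has its root at level $h$ and its first leaf at $z$.
- The *outlier* is a single leaf at $\Delta$.

Each tree spans at most $\sqrt\Delta$ integers.

There are two *worlds*, $i=0,1$. In world $i$, the nominal size of a node at level $\ell$ is
$$m_i(\ell)=\beta^{2h-\ell}\exp\big(i\theta\min\{\ell,2h-\ell\}\big).$$
Each edge into level $\ell$ is open independently with probability $m_i(\ell-1)/(Bm_i(\ell))$. In world 0 this equals $\beta/B$. World 1 multiplies it by $e^{-\theta}$ on the upper $h$ levels and by $e^\theta$ on the lower $h$ levels. The bulk thus has the same expected size in both worlds, while that of the target changes by a factor $e^\kappa$.

All edge probabilities are at most
$$8\Delta^{-1/(5h)}\le p:=\Delta^{-1/(6h)}\le1/\beta.$$

A node is *alive* if its path to the root is open. Let $A$ be the set of alive leaves. The configuration is *regular* if every alive internal node has $1\pm\lambda^{-5}$ times its expected number of alive children. In expectation there are $O(n)$ alive nodes, and each violates this with probability at most $2e^{-\lambda^{10}/6}$. So regularity has probability $1-o(1)$.

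In a regular configuration, an alive node at level $\ell$ has $(1\pm\lambda^{-4})m_i(\ell)$ alive leaves. In particular, $n\le|A|\le(1+2\lambda^{-3})n$.

The input consists of $n$ uniformly chosen distinct elements of $A$ in random order. It is arbitrary if the configuration is not regular. By Markov's inequality, with probability $1-o(1)$,
$$\mathcal X\text{ contains the outlier and }(1\pm2\lambda^{-2})e^{i\kappa}\beta^h\text{ points of the target.}\tag{3}$$

**Lemma 5.** *There is an absolute constant $c>0$ with the following property. If an algorithm makes at most $cH^2/\kappa^2$ queries, of total size at most $cL/\kappa^2$, then its outputs in the two worlds are at total variation distance at most $1/10$.*

*Proof.* The number of queries is $q\le\lambda^2$.

**Step 1: removing the indices.** Label $A$ by $1,\dots,|A|$ in random order, so that the input consists of the labels up to $n$. A conditional sample from $A$ can serve as the answer whenever its label is at most $n$.

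Each newly returned point has a uniformly random unused label. So all labels returned are at most $n$, except with probability $O(q\lambda^{-3})=o(1)$. The algorithm could draw such labels itself. We may therefore let it query $A$ without labels, and fix its coins.

**Step 2: typical runs.** Consider a query $S$ of size $s$. Let $V$ consist of the roots and the paths to all earlier answers, so $|V|\le\lambda^3$. Define the *reach* of the query as
$$w=\min\{2h,\ 1+\lceil18hs/L\rceil\}.$$
Among the maximal nodes all of whose leaves lie in $S$, let $U$ be those within distance $w$ of $V$.

Call a run *typical* if the configuration is regular and every answer $x\ne\bot$ satisfies the following conditions.

- (a) It lies under some $u\in U$, possibly $u=x$.
- (b) The level of $u$ is at most $j+w$, where $j$ is the least level of an alive node of $U$.
- (c) No node strictly below $u$ on the path to $x$ belongs to $V$.

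We claim that a run is typical with probability $1-o(1)$.

If (a) fails, then $w<2h$, and some alive node at distance at least $w$ from $V$ has leaves both in and outside $S$. By Lemma 1, at most $2h8^s$ nodes have leaves of both kinds.

Given that the edges of $V$ are open, the likelihood of the earlier answers is a product of terms $1/|S_t\cap A|$ and $\mathbf 1[S_t\cap A=\emptyset]$. This is a decreasing function of the other edges. By Harris's inequality, a node at distance at least $w$ from $V$ is alive with conditional probability at most $p^w$. So (a) fails with probability at most $2h8^sp^w\le2hp$.

Now suppose that the configuration is regular. Then $U$ has $O(\lambda^3\beta^w)$ alive nodes. Those at levels beyond $j+w$ have $O(\beta^{2h-j-w-1})$ alive leaves each, whereas $|S\cap A|=\Omega(\beta^{2h-j})$. So (b) fails with probability $O(\lambda^3/\beta)$.

Finally, $u$ has at most $q$ children in $V$, and each holds an $O(1/\beta)$ fraction of its alive leaves. So (c) fails with probability $O(q/\beta)$. Summing over the queries proves the claim.

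**Step 3: an idealized oracle.** Call a node *attached* if all edges between it and its nearest ancestor in $V$ are open. In particular, nodes of $V$ are attached. The oracle $\mathcal I(i,i')$ draws the edges from world $i$ and answers as follows.

1. If no node of $U$ is attached, return $\bot$. Otherwise let $j'$ be the least level of an attached node of $U$.
2. Among the attached nodes of $U$ of level at most $j'+w$, choose $u$ with probability proportional to its nominal size in world $i'$.
3. Choose a uniformly random leaf $x$ under $u$ in the complete tree. Call the path from $u$ to $x$ the *descent*. Abort if the descent contains an open edge or enters a node of $V$. Otherwise return $x$.

The answer need not be alive, but its path joins $V$ as usual. We show that the answers in world $i$ are within distance $o(1)$ of those of $\mathcal I(i,i)$.

Take a typical real run, with configuration $\omega$ and answers $\tau$. The answers determine the nodes $u$ and the descents. By (c), the descents are edge-disjoint. Let $E$ be their union, and obtain $\omega'$ from $\omega$ by closing $E$. For fixed $\tau$ this map is injective, and
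$$\mathbb P[\omega']=\mathbb P[\omega]\prod_{e\in E}\frac{1-p_e}{p_e}.$$

Follow $\tau$ with the idealized oracle on $\omega'$. Every attached node is alive in $\omega$. By regularity, each answer $\bot$ is therefore reproduced, and at the other queries $j'\ge j$.

The real node $u$ is attached, since the edges from $V$ to $u$ belong to no descent. Indeed, earlier descents lie in $V$, and later ones avoid these edges by (c). By (b), $u$ is eligible, and its descent causes no abort.

If $u$ has level $\ell$, the real answer is thus returned with probability at least
$$\frac{m_i(\ell)\,B^{-(2h-\ell)}}{\sum_{v\in U\text{ alive}}m_i(\mathrm{level}(v))}\ \ge\ \frac{1-\lambda^{-4}}{|S\cap A|}\prod_{e\in\text{descent}}p_e.$$
Here we used that the edge probabilities along the descent telescope.

Multiplying over the queries, the idealized probability of $(\omega',\tau)$ is at least $(1-\lambda^{-4})^q(1-p)^{2hq}=1-o(1)$ times the real probability of $(\omega,\tau)$. Summing over typical runs gives the asserted distance.

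**Step 4: comparing the worlds.** We have $w^2\le8+648h^2s/L$. So in every run the squared reaches sum to at most some $W$ with $\theta^2W=O(c)$.

A prober can implement $\mathcal I(i,0)$ without knowing $i$. It maintains $F\supseteq V$, with all edges into $F\setminus V$ open.

- To find $j'$, it scans $U$ by increasing level until it meets an attached node.
- To choose $u$, it orders the nodes of $U$ of level at most $j'+w$ by independent exponential clocks whose rates are their nominal sizes. It scans until it meets an attached node.
- It follows the descent one edge at a time. It aborts on entering $F$ or finding an open edge, and otherwise adds the node to $F$.

Each scan has at most one successful probe, of length at most $w$. The descents have at most one successful probe in the whole run, of length one. Apply Lemma 4 with $2W+1$, first to the upper edges and then to the lower edges. The distance between $\mathcal I(0,0)$ and $\mathcal I(1,0)$ is $O(\sqrt c)+o(1)$.

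It remains to compare $\mathcal I(1,0)$ and $\mathcal I(1,1)$ on a common configuration. Over the nodes eligible at one query, $\ln(m_1/m_0)$ varies by at most $\theta w$. By Hoeffding's lemma, the two choices of $u$ have KL divergence at most $\theta^2w^2/8$. The chain rule and Pinsker's inequality bound the distance by $\theta\sqrt W/4$.

The total distance is $O(\sqrt c)+o(1)$, which is at most $1/10$ for small $c$. ∎

Take $a=3$, and let $S$ be the interval occupied by the target. Since $(1+\varepsilon)/(1-\varepsilon)\le e^{2.1\varepsilon}$, an estimate of $|S\cap\mathcal X|$ identifies the world by (3). This gives the following.

**Theorem 2.** *Let $d=1$ and $\Delta\ge n^{10}$. Support estimation, even for an interval, requires $\Omega(H^2/\varepsilon^2)$ queries or total query size $\Omega(L/\varepsilon^2)$. Together with Lemma 3, this shows that its domain-independent query complexity is $\Theta(H^2/\varepsilon^2)$.*

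### 3.3 Sum of Weights and Weighted Sampling

Let $f\ge0$. We want to estimate $\sum_{x\in S\cap\mathcal X}f(x)$, or to sample $x\in S\cap\mathcal X$ with probability proportional to $f(x)$. In this subsection and in Section 4, $\varepsilon$ is a constant. We show that the cost $H^2$ has to be paid only once.

Run the algorithm of Lemma 3 on all of $\mathcal X$, and append a single point to its chain. This gives a *ruler*: $O(\log n)$ nested intervals, from the whole input down to one point, whose sizes are known within $1\pm\varepsilon$. Consecutive sizes differ by a factor of at most $\Gamma=K^2=O(\log^{1/4}n)$.

A ruler measures any nonempty described set $Y\subseteq\mathcal X$, with failure probability $\delta$. Drawing $O(\log(\log n/\delta))$ samples from the union of $Y$ and an interval tells us which is larger, unless their sizes are within a factor 2. Binary search thus finds an interval whose size is within a factor $2\Gamma$ of $|Y|$. Another $O(\Gamma\log(1/\delta))$ samples from the union estimate the ratio within $1\pm\varepsilon$.

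Build a second chain with $K=4$ and measure its $O(\log n)$ sets with the first ruler. This takes $\tilde O(\log^{5/4}n)=o(H^2)$ queries and yields a ruler with $\Gamma=16$.

We can now use the bucketing of [GTZ17]. Find $f_{\max}$ by repeatedly sampling a point of larger weight, which takes $\tilde O(\log n\log(1/\delta))$ queries [GTZ17, Lemma 4]. Discard weights below $\varepsilon f_{\max}/n$, split the rest into $O(\log n)$ buckets of ratio $1+\varepsilon$, and measure each bucket.

This gives the sum within $1\pm O(\varepsilon)$. Choosing a bucket in proportion to its estimated weight and sampling from it gives a weighted sample with error $O(\varepsilon)$. Rescaling $\varepsilon$, we obtain the following.

**Lemma 6.** *Fix $\varepsilon$. There is a preprocessing step with $O(H^2)$ queries of size $O(d)$ that succeeds with probability $0.95$. After it, each sum or weighted sample with error $\varepsilon$ and failure probability $\delta$ takes $\tilde O(\log n\log(1/\delta))$ queries of size $O(\sigma)$. This holds for arbitrary real inputs.*

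Theorem 2 applies to sums, by taking $f=1$. For weighted sampling, use the hard inputs with $e^{\kappa/2}=10$, and let $S$ consist of the target and the outlier. Give the target points weight 1 and the outlier weight $\lceil\mu\rceil$. By (3), the outlier's share of the weight tends to $10/11$ in world 0 and to $1/11$ in world 1. Lemma 5 now gives the following.

**Corollary 1.** *For $d=1$ and $\Delta\ge n^{10}$, estimating a sum or drawing a single weighted sample requires $\Omega(H^2)$ queries or total query size $\Omega(L)$.*

## 4 $k$-means Clustering

The cost of a set $P$ of centers is $\sum_{x\in\mathcal X}d^2(x,P)$. Let OPT be its minimum over $|P|=k$.

**The algorithm.** We run the adaptive sampling scheme of [AV07, ADK09], as [GTZ17] do, on top of Lemma 6.

1. Starting from one input point, add $O(k)$ points to $P$. Each is sampled with weight $d^2(x,P)$ and total variation error at most $1/36$.
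2. For each center, estimate within a factor 2 the number of points for which it is the nearest one.
3. Compute a constant-factor solution of this weighted instance. Local search [KMN+04], started from a $k$-means++ solution, does so in time $d\cdot\mathrm{poly}(k)$.

We repeat the argument of [ADK09] to check that the sampling error is harmless. Let an optimal cluster $Q$ have mean $c_Q$ and cost $|Q|r^2$, and put $t=d(c_Q,P)$. Its cost under $P$ is at most $|Q|(r^2+t^2)$. Call $Q$ *covered* if $t^2\le8r^2$. Covered clusters cost at most $9\,\mathrm{OPT}$ in total.

In an uncovered cluster, at least half the points lie within $\sqrt2r<t/2$ of $c_Q$. They cost at least $|Q|t^2/8$, which is at least a ninth of the cluster's cost. Sampling any of them covers $Q$.

So while the cost exceeds $18\,\mathrm{OPT}$, each step covers a new cluster with probability at least $1/18-1/36$. After $O(k)$ steps, the cost is at most $18\,\mathrm{OPT}$ with probability $0.99$.

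Moving every point to its nearest center changes the cost of any solution by at most a factor 2 and an additive $36\,\mathrm{OPT}$, in either direction. Step 3 therefore returns an $O(1)$-approximation. It suffices to take $\delta=1/\mathrm{poly}(k\log n)$ in every call.

**The lower bound.** Fix $\alpha\ge1$, and use the hard inputs with $e^{\kappa/2}=10\alpha$. Assume (3). We have $\sqrt\Delta=o(z)$, $z=o(\Delta)$, $\mu z^2\sim\Delta^2$ and $n\Delta=o(\Delta^2)$.

In world 0 the target has $(1+o(1))\mu/(10\alpha)$ points. The centers $\{0,\Delta\}$ cost $(1+o(1))\Delta^2/(10\alpha)$. A solution with both centers below $\Delta/2$ pays at least $\Delta^2/4$ for the outlier.

In world 1 the target has $(1+o(1))10\alpha\mu$ points. The centers $\{0,z\}$ cost at most $(1+o(1))\Delta^2$. If one center is at least $\Delta/2$, then all of the bulk or all of the target is at distance at least $z/3$ from both centers. This costs at least $(1-o(1))10\alpha\Delta^2/9$.

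Hence an $\alpha$-approximate solution has a center at or above $\Delta/2$ exactly in world 0, and Lemma 5 applies.

**Theorem 3.** *For arbitrary points in $\mathbb R^d$, an $O(1)$-approximation to $k$-means can be computed with*
$$O\big((\log n/\log\log n)^2\big)+\tilde O(k\log n)$$
*queries, in time $O(d(\log n/\log\log n)^2)+d\cdot\mathrm{poly}(k)\cdot\tilde O(\log n)$.*

*Conversely, for $k=2$, $d=1$ and $\Delta\ge n^{10}$, every constant-factor approximation requires $\Omega((\log n/\log\log n)^2)$ queries or total query size $\Omega(\log\Delta)$.*

## 5 Euclidean Minimum Spanning Tree

For points in a $d$-dimensional grid of side $\mathrm{poly}(n)$, the algorithm of [GTZ17, Theorem 3] estimates the weight of the minimum spanning tree within $1\pm\varepsilon$ in time $\mathrm{poly}(d,\log n,1/\varepsilon)$. It counts and samples occupied cells, which are instances of the two tasks in Theorem 1. The obstruction disappears because the tree is at least as long as the diameter, so very small distances can be ignored.

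If $n\le d/\varepsilon$, list the input. Otherwise draw a point $x_0$, and find $R=\max_{x\in\mathcal X}\|x-x_0\|_\infty$ with $\tilde O(\log n)$ queries. The tree has weight at least $R$.

Round the points to a grid of spacing $\gamma=\varepsilon R/(nd)$ around $x_0$. This changes the weight by at most $2n\gamma\sqrt d\le2\varepsilon R$. The grid has side $O(nd/\varepsilon)=\mathrm{poly}(n)$, so $O(d\log n)$ gates compute the bits of a rounded point.

Run the algorithm of [GTZ17] with this rounding prepended to every query. It accesses the input only by counting occupied cells, sampling one, and asking for a point in a described set. Coincident points affect none of these operations. The number of distinct points enters its estimate only as an additive term, and replacing it by $n$ costs at most $n\gamma\le\varepsilon R$.

**Corollary 2.** *For arbitrary points in $\mathbb R^d$, the weight of the minimum spanning tree can be estimated within $1\pm\varepsilon$ in time $\mathrm{poly}(d,\log n,1/\varepsilon)$.*

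## 6 Conclusions and Future Directions

Arithmetic circuits make both optimization problems of [GTZ17] independent of the domain size. For counting, weighted sampling and 2-means, the price is $\Theta((\log n/\log\log n)^2)$ queries. For distinct values and $\ell_0$ sampling it is $\Theta(\sqrt n)$.

Three questions remain. We do not know whether the term $\log\Delta\cdot\log\log n$ in the hashing algorithms is necessary. Our bounds for sums, weighted sampling and 2-means match only when $\log\Delta=\Omega((\log n/\log\log n)^2)$. Finally, we have not determined the optimal time for the minimum spanning tree.
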